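\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\DeclareMathOperator{\im}{Im}

\title{Higher-Order Concavity of Order Statistics in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if an i.i.d.\ sample of size $n$ has density $e^{-V}$ with $V$ matrix convex of order $m$, then for every $k$ the first $2m+1$ differences in $n$ of the expected $k^{\mathrm{th}}$ largest and $k^{\mathrm{th}}$ smallest observations alternate in sign. The number $2m+1$ cannot be increased. Thus log-concavity ($m=1$) signs three differences but not a fourth, while for normal samples all differences alternate. We prove that the quantile function of such a density is matrix monotone of order $m+1$ and that, for any distribution with a finite mean, this property is equivalent to a family of linear inequalities among expected spacings. We apply the results to multi-unit auctions with a costly or random number of bidders.
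\end{abstract}

\section{Introduction}
\cite{watt} proved that the expected $k^{\mathrm{th}}$ largest observation of a log-concave sample is increasing and concave in the sample size. In this paper, we ask how far this pattern of alternating differences continues, and we answer in terms of Loewner's hierarchy of matrix monotone functions.

\section{Mathematical Preliminaries}

Let $F$ be a distribution on $\R$ with a finite mean, let $Q$ be its quantile function on $(0,1)$, and let $f$ be its density when one exists. Write $\mu_{k:n}$ for the expectation of the $k^{\mathrm{th}}$ smallest of $n$ independent draws from $F$. For $n\ge k$, the expected top and bottom order statistics are
\[ T_k(n)=\mu_{n-k+1:n},\qquad B_k(n)=\mu_{k:n}. \]
We write $\Delta g(n)=g(n+1)-g(n)$, and call a positive sequence \emph{log-convex} if $g(n+1)^2\le g(n)g(n+2)$ for all $n$.

For integers $a,b\ge1$, the scaled expected spacing with $a$ observations below it and $b$ above it is
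\begin{equation}\label{eq:S}
S(a,b)=\frac{\mu_{a+1:a+b}-\mu_{a:a+b}}{a+b}=\frac{(a+b-1)!}{a!\,b!}\int_0^1u^a(1-u)^b\dd Q(u).
\end{equation}
The finite mean gives $\int u(1-u)\dd Q<\infty$. In this notation, the identities of \cite{david} read
\begin{equation}\label{eq:david}
\Delta T_k(n)=k\,S(n-k+1,k),\qquad \Delta B_k(n)=-k\,S(k,n-k+1).
\end{equation}
Let $\nabla_1S(a,b)=S(a,b)-S(a-1,b)$ and $\nabla_2S(a,b)=S(a,b)-S(a,b-1)$. For a real polynomial $D$ in two variables, $D(\nabla)S\ge0$ means that $D(\nabla_1,\nabla_2)S(a,b)\ge0$ whenever $a$ and $b$ exceed the degrees of $D$ in its first and second variable, respectively.

A real function $g$ on an open interval $I$ is \emph{$m$-monotone} if $A\preceq B$ implies $g(A)\preceq g(B)$ for Hermitian $m\times m$ matrices with spectra in $I$. It is \emph{$m$-convex} if $g(\lambda A+(1-\lambda)B)\preceq\lambda g(A)+(1-\lambda)g(B)$ for all Hermitian $m\times m$ matrices with spectra in $I$ and all $\lambda\in[0,1]$. It is \emph{operator} monotone or convex if it has the property for every $m$. These classes are closed under averages, pointwise limits and increasing affine changes of variable. We use three standard facts.
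\begin{enumerate}[label=(F\arabic*)]
\item A function $g\in C^{2m+1}(I)$ is $(m+1)$-monotone if and only if
\[ M_m(g;x)=\left(\frac{g^{(i+j+1)}(x)}{(i+j+1)!}\right)_{i,j=0}^m\succeq0\quad\text{for all }x\in I. \]
Every $2$-monotone function is $C^1$. These results are due to Loewner, Dobsch and Donoghue; see \cite{donoghue} or \cite{heinavaara}.
\item A function $g\in C^{2m}(I)$ is $m$-convex if and only if
\[ K_m(g;x)=\left(\frac{g^{(i+j)}(x)}{(i+j)!}\right)_{i,j=1}^m\succeq0\quad\text{for all }x\in I \]
\citep{hansen,heinavaara}.
\item (Loewner's theorem; see \citealp{donoghue}.) A function is operator monotone if and only if it continues analytically to the upper half-plane $\Cp$ with nonnegative imaginary part. If $I=(0,1)$, there is then a finite positive measure $\rho$ on $[0,1]$ with
\[ g'(u)=\int\bigl(\lambda u+(1-\lambda)(1-u)\bigr)^{-2}\dd\rho(\lambda). \]
\end{enumerate}

We call $f$ \emph{log-concave of order $m$} if $f=e^{-V}$ on an open interval, $f=0$ elsewhere, and $V$ is $m$-convex. Order $1$ is ordinary log-concavity. Affine functions, $x^2$, $-\log x$ and $-\log(1-x)$ are operator convex. Hence the normal densities, the gamma and beta densities with shape parameters at least $1$, and their truncations to intervals are log-concave of every order.

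\section{Main Result}

We study the inequalities
\begin{equation}\label{eq:alt}
(-1)^{j-1}\Delta^jT_k(n)\ge0\quad\text{and}\quad(-1)^{j}\Delta^jB_k(n)\ge0\qquad\text{for all }n\ge k,
\end{equation}
indexed by an order $j\ge1$ and a rank $k\ge1$. They hold for every $F$ when $j=1$, by \eqref{eq:david}, and when $k=1$ \citep[see][]{kadane,papadatos}. \cite{watt} proved the case $j=2$, using a monotone hazard rate (MHR) for $T_k$ and a monotone reverse hazard rate (MRHR) for $B_k$. For $T_k$, that case also follows under Myerson's regularity from the revenue submodularity of \cite{dughmi}. Regularity covers $T_2$ at all orders too, since $T_2$ is then an expected maximum of virtual values \citep{myerson}. Relatedly, \cite{tsirelson} showed that $T_1-T_2$ is completely monotone under MHR. We know of no general result for $\min(j,k)\ge3$.

\begin{theorem}\label{thm:main}
Fix $m\ge1$.
\begin{enumerate}[label=(\alph*)]
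\item If $f$ is log-concave of order $m$, then \eqref{eq:alt} holds whenever $\min(j,k)\le2m+1$. Moreover, $\Delta T_k$ and $-\Delta B_k$ are log-convex for every $k$.
\item There is a density on $(1,2)$, log-concave of order $m$, for which the inequality for $T_k$ in \eqref{eq:alt} fails for $j=2m+2$ and some $k$, and also for $k=2m+2$ and some $j$.
\end{enumerate}
In particular, if $-\log f$ is operator convex, then \eqref{eq:alt} holds for all $j$ and $k$.
\end{theorem}

We derive this from two theorems about the quantile function. The first passes from the density to $Q$, gaining one order. The second shows that matrix monotonicity of $Q$ is itself a property of expected order statistics.

\begin{theorem}\label{thm:quantile}
If $f$ is log-concave of order $m\ge1$, then $Q$ is $(m+1)$-monotone on $(0,1)$.
\end{theorem}

\begin{theorem}\label{thm:spacings}
Let $F$ be any distribution with a finite mean, and let $m\ge1$.
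\begin{enumerate}[label=(\alph*)]
\item $Q$ is $(m+1)$-monotone if and only if $P(\nabla)^2S\ge0$ for every real polynomial $P$ in two variables of total degree at most $m$.
\item $Q$ is operator monotone if and only if $(-\nabla_1)^i(-\nabla_2)^jS\ge0$ for all $i,j\ge0$.
\end{enumerate}
\end{theorem}

Operator monotonicity of other inverse functions has been proved by \cite{uchiyama} and \cite{pedersen}, among others. Our starting point is the equation $Q'=e^{V(Q)}$, which we first solve in the complex plane for a convenient family of potentials.

\begin{lemma}\label{lem:pick}
Let $c\in\R$, let $\sigma\in C_c^\infty(\R\setminus\{0\})$ satisfy $t\sigma(t)\ge0$ for all $t$, and let
\[ W(z)=c+\int_\R\frac{\sigma(t)}{t-z}\dd t. \]
Then the solution of $G'=e^{W(G)}$, $G(0)=0$, is operator monotone on an interval around $0$.
\end{lemma}

\begin{proof}
The function $W$ is holomorphic on $\Cp$ and near $0$. By the Plemelj formula, it extends from $\Cp$ to a bounded continuous function on the closed half-plane, with $\im W(x)=\pi\sigma(x)$ for $x\in\R$.

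Fix $w\in\Cp$, with argument $\theta\in(0,\pi)$, and let $\gamma=\gamma_w$ solve
\[ \gamma'(s)=we^{W(\gamma(s))},\qquad\gamma(0)=0. \]
Since $W(0)$ is real, $\gamma$ enters $\Cp$. We claim that it exists and stays in $\Cp$ for all $s>0$.

Suppose not. The speed of $\gamma$ is bounded, so there is a first time $\tau>0$ at which it reaches a point $x\in\R$, and $\gamma\in C^1[0,\tau]$. The function $\alpha(s)=\theta+\im W(\gamma(s))$ is a continuous argument of $\gamma'(s)$. We have $\im\gamma'(\tau)\le0$, which rules out $x=0$. Since $\alpha(\tau)=\theta+\pi\sigma(x)$,
\begin{equation}\label{eq:angle}
\alpha(\tau)>0\ \text{ if }x>0,\qquad\alpha(\tau)<\pi\ \text{ if }x<0.
\end{equation}
The curve is injective on $[0,\tau]$. Indeed, if $\gamma(s_1)=\gamma(s_2)$ with $0<s_1<s_2<\tau$, backward uniqueness would give $\gamma(s_2-s_1)=0\notin\Cp$.

We now use the secant argument of \cite{hopf}. On the triangle $0\le s\le s'\le\tau$, let
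\[ \Gamma(s,s')=\frac{\gamma(s')-\gamma(s)}{s'-s},\qquad\Gamma(s,s)=\gamma'(s). \]
This function is continuous and never zero, so it has a continuous argument $\Theta$ with $\Theta(s,s)=\alpha(s)$. For $s'<\tau$ we have $\Gamma(0,s')\in\Cp$, and $\Theta(0,0)=\theta$. Hence $\Theta(0,\tau)$ equals $0$ if $x>0$ and $\pi$ if $x<0$. For $0<s<\tau$, the point $\Gamma(s,\tau)$ lies in the open lower half-plane. Hence $\Theta(\tau,\tau)$ lies in $[-\pi,0]$ if $x>0$ and in $[\pi,2\pi]$ if $x<0$. This contradicts \eqref{eq:angle} and proves the claim.

By holomorphic dependence on parameters, $w\mapsto\gamma_w(1)$ is holomorphic on the union of $\Cp$ and a small disc around $0$, and it maps $\Cp$ into $\Cp$. Near $0$ it equals $G$, because $\gamma_w(s)=G(sw)$ there. The lemma follows from (F3).
\end{proof}

To reach finite orders we match Taylor coefficients, an idea used in a different setting by \cite{kozlovski}.

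\begin{proof}[Proof of Theorem \ref{thm:quantile}]
Suppose first that $V$ is smooth. Fix $u\in(0,1)$ and translate the distribution so that $Q(u)=0$. By (F1), it suffices to show that $M_m(Q;u)\succeq0$.

Differentiating $Q'=e^{V(Q)}$ repeatedly expresses $M_m(Q;u)$ as a continuous function of the Taylor polynomial of $V$ at $0$ of degree $2m$. Let $\mathcal C$ be the closure of the set of such Taylor polynomials of the functions $W$ in Lemma \ref{lem:pick}. By that lemma, (F1) and continuity, it suffices to show that the Taylor polynomial of $V$ lies in $\mathcal C$.

The set $\mathcal C$ is a closed convex cone containing the constants. Letting $\sigma$ approach a point mass of signed weight $t$ at $t\ne0$ shows that it contains (the Taylor polynomial of) $t/(t-z)$. It therefore contains
\[ \pm z=\lim_{t\to\pm\infty}|t|\left(\frac{t}{t-z}-1\right)\qquad\text{and}\qquad\frac{z^2}{1-z/t}=t^2\cdot\frac{t}{t-z}-t^2-tz. \]
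Being closed, it contains $z^2/(1-\lambda z)$ for every real $\lambda$.

By (F2), the Hankel matrix $K_m(V;0)$ is positive semidefinite. If it is positive definite, the solution of the truncated Hamburger moment problem gives finitely many $c_i>0$ and $\lambda_i\in\R$ with
\[ \frac{V^{(l+2)}(0)}{(l+2)!}=\sum_ic_i\lambda_i^l\qquad(0\le l\le2m-2). \]
Then $V$ agrees to order $2m$ with $V(0)+V'(0)z+\sum_ic_iz^2/(1-\lambda_iz)$, so its Taylor polynomial lies in $\mathcal C$. The semidefinite case follows by adding a small multiple of a positive definite Hankel matrix and taking a limit.

A general $m$-convex $V$ is convex, hence continuous. Choose compact intervals $J_N$ increasing to its domain, and mollifications $V_N$ that are smooth and $m$-convex near $J_N$, with $|V_N-V|\le1/N$ on $J_N$. The densities proportional to $e^{-V_N}$ on $J_N$ converge to $f$ in $L^1$. Their quantile functions are $(m+1)$-monotone and converge pointwise to the continuous function $Q$. So $Q$ is $(m+1)$-monotone.
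\end{proof}

For Theorem \ref{thm:spacings}, we compare $S$ with a continuous counterpart. On the open quadrant, use the coordinates $(x,y)=(ru,r(1-u))$ and let $H$ be the measure $r^{-1}\dd r\dd Q(u)$. When $Q$ is smooth, we identify $H$ with its density
\[ H(x,y)=\frac{1}{(x+y)^2}\,Q'\!\left(\frac{x}{x+y}\right). \]
With $\pi_a(x)=x^ae^{-x}/a!$, integrating out $r$ and comparing with \eqref{eq:S} gives
\begin{equation}\label{eq:poisson}
S(a,b)=\int\pi_a(x)\pi_b(y)\dd H(x,y).
\end{equation}
The use of these kernels to transfer shape properties to normalized moments goes back at least to \cite{karlin}. We write $D(\partial)$ for $D(\partial_x,\partial_y)$.

\begin{lemma}\label{lem:transfer}
Let $D$ be a real polynomial in two variables.
\begin{enumerate}[label=(\alph*)]
\item If $Q$ is smooth on $[0,1]$ and $D(\partial)H\ge0$, then $D(\nabla)S\ge0$.
\item For any $F$ with a finite mean, if $D$ is homogeneous and $D(\nabla)S\ge0$, then $D(\partial)H\ge0$ in the sense of distributions on the open quadrant.
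\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\pi_a-\pi_{a-1}=-\pi_a'$. For $a>i$ and $b>j$, integrating by parts first in $x$ and then in $y$ gives
\[ \nabla_1^i\nabla_2^jS(a,b)=(-1)^{i+j}\iint\pi_a^{(i)}(x)\pi_b^{(j)}(y)H\dd x\dd y=\iint\pi_a(x)\pi_b(y)\,\partial_x^i\partial_y^jH\dd x\dd y. \]
There are no boundary terms, since $\pi_a$ vanishes to order $a$ at $0$. All integrands decay exponentially and are $O(r^{a+b-i-j-2})$, hence bounded, near the origin. Taking linear combinations proves (a).

For (b), let $H_N$ be the measure with mass $S(a,b)$ at $(a/N,b/N)$. We first show that $H_N\to H$ vaguely. Let $\chi$ be continuous with compact support in the open quadrant. Since $H$ is invariant under dilations, \eqref{eq:poisson} gives
\[ \int\chi\dd H_N=\int\E\,\chi(Y_1/N,Y_2/N)\dd H(x,y), \]
where $Y_1$ and $Y_2$ are independent Poisson variables with means $Nx$ and $Ny$. The integrand tends to $\chi(x,y)$. Also $|\chi(x,y)|\le Cxye^{-x-y}$ for some $C$, and
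\[ \E\bigl[(Y_1/N)e^{-Y_1/N}\bigr]=xe^{-1/N}\exp\bigl(-Nx(1-e^{-1/N})\bigr)\le xe^{-x/2}. \]
So the integrand is dominated by the $H$-integrable function $Cxye^{-(x+y)/2}$, and vague convergence follows.

Now let $D$ have degree $d$ and let $\phi\ge0$ be a test function. For large $N$, summation by parts gives
\[ 0\le N^d\sum_{a,b}\phi(a/N,b/N)\,D(\nabla)S(a,b)=\int\phi_N\dd H_N, \]
where $\phi_N$ is a combination of difference quotients of $\phi$. The $\phi_N$ are supported in a fixed compact subset of the open quadrant and converge uniformly to $D(-\partial)\phi$. Hence $\int D(-\partial)\phi\dd H\ge0$.
\end{proof}

Next we compute the derivatives of $H$ where $Q$ is smooth. Define a linear functional on polynomials in $t$, and two linear polynomials, by
\[ \Lambda_u(t^i)=\frac{Q^{(i+1)}(u)}{(i+1)!},\qquad L_1=1-(1-u)t,\qquad L_2=1+ut. \]
Then $M_m(Q;u)\succeq0$ means that $\Lambda_u(p^2)\ge0$ for all real $p$ of degree at most $m$. As formal Taylor series in $(\xi,\eta)$,
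\[ H(x+\xi,y+\eta)=\sum_{i\ge0}(i+1)\Lambda_u(t^i)\frac{\bigl((1-u)\xi-u\eta\bigr)^i}{(r+\xi+\eta)^{i+2}}=\Lambda_u\bigl((r+\xi L_1+\eta L_2)^{-2}\bigr). \]
Comparing coefficients, we obtain
\begin{equation}\label{eq:derivatives}
\partial_x^i\partial_y^jH=(-1)^{i+j}\frac{(i+j+1)!}{r^{i+j+2}}\,\Lambda_u(L_1^iL_2^j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:spacings}(a)]
Suppose that $Q$ is $(m+1)$-monotone. Take a probability density $\kappa\in C_c^\infty(0,1)$ and set
\[ Q_\varepsilon(u)=\int_0^1Q\bigl((1-\varepsilon)u+\varepsilon v\bigr)\kappa(v)\dd v. \]
This is an $(m+1)$-monotone quantile function that is smooth on $[0,1]$. The map $Q\mapsto Q_\varepsilon$ has norm at most $1/(1-\varepsilon)$ on $L^1(0,1)$ and tends to the identity on $C[0,1]$, so $Q_\varepsilon\to Q$ in $L^1$. Each $\mu_{k:n}$ is the integral of $Q$ against a polynomial, so each $S(a,b)$ converges. We may therefore assume that $Q$ is smooth on $[0,1]$.

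Since $(d+1)!\,r^{-d-2}=\int_0^\infty w^{d+1}e^{-rw}\dd w$, equation \eqref{eq:derivatives} gives
\[ P(\partial)^2H=\int_0^\infty\Lambda_u\bigl(P(-wL_1,-wL_2)^2\bigr)\,we^{-rw}\dd w. \]
The polynomial $P(-wL_1,-wL_2)$ has degree at most $m$ in $t$, so the integrand is nonnegative by (F1). Lemma \ref{lem:transfer}(a) yields $P(\nabla)^2S\ge0$.

Conversely, suppose that these inequalities hold. By Lemma \ref{lem:transfer}(b), $P(\partial)^2H\ge0$ for every homogeneous $P$ of degree $m$. This family of inequalities is invariant under invertible linear changes of $(x,y)$. The linear map $(x,y)\mapsto(x+\delta(x+y),\,y-\delta(x+y))$ fixes $r$ and shifts $u$ by $\delta$. So the inequalities pass to translates of $Q$, and then to the convolution $\widetilde Q_\varepsilon$ of $Q$ with an even mollifier supported in $(-\varepsilon,\varepsilon)$, on the sector $\varepsilon<u<1-\varepsilon$.

For this smooth function, \eqref{eq:derivatives} gives $\Lambda_u(P(L_1,L_2)^2)\ge0$. Every polynomial in $t$ of degree at most $m$ has the form $P(L_1,L_2)$ with $P$ homogeneous of degree $m$, because
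\[ t^i=(L_2-L_1)^i\bigl(uL_1+(1-u)L_2\bigr)^{m-i}. \]
By (F1), $\widetilde Q_\varepsilon$ is $(m+1)$-monotone on $(\varepsilon,1-\varepsilon)$. Its pointwise limit $\frac12(Q(u-)+Q(u+))$ is therefore $(m+1)$-monotone on $(0,1)$. This limit is then continuous, so it equals $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spacings}(b)]
If $Q$ is operator monotone, we may again assume that it is smooth on $[0,1]$. By (F3), $H(x,y)=\int(\lambda x+(1-\lambda)y)^{-2}\dd\rho(\lambda)$. Hence $(-\partial_x)^i(-\partial_y)^jH\ge0$, and Lemma \ref{lem:transfer}(a) applies.

Conversely, suppose that all the mixed differences have the stated signs. The two-dimensional Hausdorff moment theorem \citep{hildebrandt} gives a finite positive measure $\nu$ on $[0,1]^2$ with $S(a,b)=\int s^{a-1}t^{b-1}\dd\nu$. Then, wherever the left side is defined,
\[ P(\nabla)^2S(a,b)=\int P(1-1/s,1-1/t)^2\,s^{a-1}t^{b-1}\dd\nu\ge0, \]
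since the integrand is a polynomial that is nonnegative on the square. By part (a), $Q$ is $(m+1)$-monotone for every $m$.
\end{proof}

\begin{remark}
Part (b) is a discrete relative of the real-variable characterizations of Stieltjes functions due to Widder and \cite{sokal}. With \eqref{eq:david}, it gives \eqref{eq:alt} for all $j,k$ whenever $Q$ is operator monotone. By (F3), this covers the logistic distribution, the Gumbel distribution and the Weibull distributions with shape $\beta\ge1$, whose quantile functions are $\log\frac{u}{1-u}$, $-\log(-\log u)$ and $(-\log(1-u))^{1/\beta}$.
\end{remark}

The last ingredient is a symmetry between rank and order. Its case $k=1$ is the classical formula for spacings as differences of expected maxima \citep[see][]{papadatos}.

\begin{lemma}\label{lem:swap}
For every $F$ with a finite mean, all $j,k\ge1$ and all $p\ge0$,
\[ \frac{(k-1)!}{(k+p)!}(-1)^{j-1}\Delta^jT_k(k+p)=\frac{(j-1)!}{(j+p)!}(-1)^{k-1}\Delta^kT_j(j+p). \]
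\end{lemma}

\begin{proof}
By \eqref{eq:S} and \eqref{eq:david}, $(k-1)!\,\Delta T_k(n)=\int(1-u)^k\,\partial_u^{k-1}[u^n]\dd Q(u)$. Applying $(-\Delta)^{j-1}$ replaces $u^n$ by $u^n(1-u)^{j-1}$. By Leibniz's rule at $n=k+p$, the left side of the identity equals
\[ \sum_{i=0}^{\min(j,k)-1}\frac{(-1)^i\,i!}{(p+1+i)!}\binom{j-1}{i}\binom{k-1}{i}\int_0^1u^{p+1+i}(1-u)^{j+k-1-i}\dd Q(u). \]
This expression is symmetric in $j$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Reflecting the distribution preserves the hypothesis and exchanges $T_k$ with $-B_k$, so we need only treat $T_k$. Theorems \ref{thm:quantile} and \ref{thm:spacings}(a) give $\nabla_1^{2i}S\ge0$ for $0\le i\le m$. Next, write
\[ S(a,b)=\frac{a+b-1}{ab}\int_0^1\left[\binom{a+b-2}{a-1}u^{a-1}(1-u)^{b-1}\right]u(1-u)\dd Q(u). \]
The prefactor and the bracket are at most $1$, and the bracket tends to $0$ as $a\to\infty$. So $S(a,b)\to0$ by dominated convergence. For $1\le i\le m$, the sequence $\nabla_1^{2i-1}S(a,b)$ is thus nondecreasing in $a$ with limit $0$, and hence nonpositive. By \eqref{eq:david},
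\begin{equation}\label{eq:link}
(-1)^{j-1}\Delta^jT_k(n)=k\,(-\nabla_1)^{j-1}S(n-k+j,k),
\end{equation}
so \eqref{eq:alt} holds for $j\le2m+1$ and all $k$. By Lemma \ref{lem:swap}, it also holds for $k\le2m+1$ and all $j$.

Finally, taking $P(\nabla)=c_0+c_1(1-\nabla_1)$ in Theorem \ref{thm:spacings}(a) gives
\[ c_0^2S(a,b)+2c_0c_1S(a-1,b)+c_1^2S(a-2,b)\ge0\qquad(a\ge3) \]
for all real $c_0,c_1$. Hence $S(a-1,b)^2\le S(a,b)S(a-2,b)$, so $\Delta T_k$ is log-convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
On $(1,2)$, let
\[ V(x)=-\log x+N^{-2m-1/2}\sin(Nx)+c_N, \]
where the normalizing constant $c_N$ is bounded in $N$. The matrix $K_m(-\log;x)$ has entries $(-1/x)^{i+j}/(i+j)$. It is congruent to the Gram matrix $\bigl(\int_0^1t^{i+j-1}\dd t\bigr)_{i,j=1}^m$, so it is positive definite, uniformly on $[1,2]$. The first $2m$ derivatives of the perturbation are $O(N^{-1/2})$. By (F2), $V$ is $m$-convex for large $N$.

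From $Q'=e^{V(Q)}$, the derivatives $Q',\dots,Q^{(2m+1)}$ are bounded uniformly in $N$, the derivative $Q'$ is bounded away from $0$, and $Q^{(2m+2)}=V^{(2m+1)}(Q)\,(Q')^{2m+2}+O(1)$. So \eqref{eq:derivatives} gives
\[ \partial_x^{2m+1}H(u,1-u)=(-1)^mN^{1/2}\cos\bigl(NQ(u)\bigr)(1-u)^{2m+1}Q'(u)^{2m+2}+O(1). \]
For large $N$, this takes both signs on $\frac14\le u\le\frac34$. By Lemma \ref{lem:transfer}(b), $(-\nabla_1)^{2m+1}S$ is negative somewhere. Then \eqref{eq:link} gives a failure with $j=2m+2$, and Lemma \ref{lem:swap} gives one with $k=2m+2$.
\end{proof}

The same construction shows that the hazard rate conditions of \cite{watt} do not sign the third difference. Take $V(x)=N^{-3/2}\sin(Nx)+c_N$ on $(0,1)$, so that $f>|V'|$ for large $N$. The logarithmic derivatives of $f/(1-F)$ and $f/F$ are $f/(1-F)-V'>0$ and $-f/F-V'<0$, so $F$ has both MHR and MRHR. However,
\[ \partial_x^2H(u,1-u)=-N^{1/2}\sin\bigl(NQ(u)\bigr)(1-u)^2Q'(u)^3+O(1) \]
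takes both signs, so $\Delta^3T_k(n)<0$ for some $k$ and $n$.

\section{Auction Application}

Suppose that a seller offers $\ell$ identical units to $n\ge\ell+1$ bidders, each of whom wants one unit. Values are nonnegative, private and drawn independently from $F$. The $\ell$ highest bidders win and pay the highest losing bid, with no reserve. Truthful bidding is a dominant strategy, and expected revenue is $R(n)=\ell\,T_{\ell+1}(n)$. Let $d(n)=\Delta R(n)$.

As in \cite{watt}, suppose first that bidders are costly to attract. Concavity tells the seller when to stop recruiting. Log-convexity adds a guarantee of how long recruiting will remain worthwhile.

\begin{proposition}
Suppose that $f$ is log-concave and each bidder costs $c>0$ to attract. If $d(n)>c$, then an optimal number of bidders $n^\ast\ge\ell+1$ exists, and every such number satisfies
\[ n^\ast\ge n+\frac{\log\bigl(d(n)/c\bigr)}{\log\bigl(d(n)/d(n+1)\bigr)}. \]
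\end{proposition}

\begin{proof}
By Theorem \ref{thm:main}(a) and its proof, $d$ is positive, nonincreasing and log-convex, with limit $0$. So an optimum exists, $q=d(n+1)/d(n)$ is less than $1$, and $d(n+i)\ge d(n)q^i$ for $i\ge0$. Any optimum has $d(n^\ast)\le c$. Hence $n^\ast>n$ and $d(n)q^{n^\ast-n}\le c$.
\end{proof}

Now suppose that participation is random. A \emph{turnout} is a bounded random integer $N\ge\ell+1$, independent of the values. We say that $N$ \emph{dominates} $N'$ if $\E z^N\le\E z^{N'}$ for all $z\in[0,1]$. This is the Laplace transform order, which \cite{shaked} used to compare random maxima. It is implied by second-order stochastic dominance and ranks more pairs of turnouts.

\begin{proposition}
Fix $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $f$ is log-concave of order $m$ and $\ell\le2m$, or that $Q$ is operator monotone and $\ell$ is arbitrary. If $N$ dominates $N'$, then $\E R(N)\ge\E R(N')$.
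\item For $\ell=2m+1$, this conclusion fails for some density that is log-concave of order $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k=\ell+1$. In (a), Theorem \ref{thm:main}(a) or Theorem \ref{thm:spacings}(b) gives $(-\Delta)^id\ge0$ for all $i\ge0$. By Hausdorff's moment theorem, $d(n)=\int z^{n-k}\dd\nu(z)$ for a finite positive measure $\nu$ on $[0,1]$. Summing gives
\[ \E R(N)=R(k)+\int\frac{1-\E z^{N-k}}{1-z}\dd\nu(z), \]
where the integrand is a polynomial in $z$. It is at least the corresponding polynomial for $N'$ on $(0,1)$, and hence on $[0,1]$.

For (b), Theorem \ref{thm:main}(b) provides a density and integers $j,n$ with $(-1)^{j-1}\Delta^jR(n)<0$. Let $Y$ be binomial with parameters $j$ and $1/2$. Let $N$ and $N'$ be $n+Y$ conditioned on $Y$ being odd and even, respectively. Then
\[ \E z^{N'}-\E z^N=2^{1-j}z^n(1-z)^j\ge0,\qquad\E R(N)-\E R(N')=2^{1-j}(-1)^{j-1}\Delta^jR(n)<0.\qedhere \]
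\end{proof}

A seller who knows only that values are log-concave can therefore rank turnouts by their generating functions when selling one or two units, but not when selling three. With truncated normal values, the ranking is valid for any number of units.

\end{document}
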